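# How many nonconvex constraints does a convex set need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lasserre proved that the KKT conditions characterize optimality over a convex feasible set even if the constraints are not convex, provided that they are nondegenerate and have a Slater point. We determine which convex bodies in $\mathbb R^n$ have such a description by finitely many $C^1$ constraints. They are those for which a number $\mu$, computed from the limiting normals of the body, is finite. The least number of constraints lies between $\mu$ and $n\mu^3$, and equals $\mu$ for polytopes and in the plane. The same criterion decides when a compact semi-infinite feasible set satisfying the Mangasarian–Fromovitz condition is given by finitely many $C^1$ constraints satisfying it. We exhibit a convex body in $\mathbb R^4$ that needs two $C^1$ constraints, but is not an affine image of any solid convex intersection of finitely many smooth locally convex sets. Finally, for $n\ge3$ and with no constraint qualification required, every convex set defined by finitely many nonstrict polynomial inequalities is defined by $\binom n2+1$ of them, and this number is optimal.

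## 1 Introduction

In a convex program with a Slater point, the KKT conditions are necessary and sufficient for optimality. Lasserre [11] showed that the constraint functions $g_i$ need not be convex for this. It is enough that the feasible set $S$ be convex, that there be a Slater point, and that $\nabla g_i(x)\ne0$ whenever $x\in S$ and $g_i(x)=0$. Nonsmooth versions are due to Dutta and Lalitha [8] and to Martínez-Legaz [13]. Allevi, Martínez-Legaz and Riccardi [1] replaced the inequalities by closed sets, each locally convex at the feasible points of its boundary.

These results start from a given description, so they do not tell what is gained by giving up convexity of the constraints. Which convex sets have such a description? How many constraints do they need? Could convex or locally convex constraints do the same job? A convex body is always given by one nonsmooth convex constraint, so these are questions about smooth constraints. We treat compact sets and constraints of class $C^1$, which is slightly more than the differentiability assumed in [11].

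To a convex body $S\subseteq\mathbb R^n$ we attach a *multiplicity* $\mu(S)$. It counts the limiting normals at a boundary point, each weighted by the number of normals that can merge into it. Let $\nu(S)$ be the least number of $C^1$ constraints that describe $S$ under Lasserre's hypotheses. Our main result, Theorem 13, is that $\nu(S)$ is finite if and only if $\mu(S)$ is, and that
$$\mu(S)\le\nu(S)\le\mu(S)\Big(1+(n-1)\tbinom{\mu(S)}2\Big).$$
We do not know the optimal dependence on $\mu(S)$. For $\mu(S)=2$ the worst case is linear in $n$ (Example 17). A polytope needs only as many constraints as there are facets through its most degenerate vertex (Corollary 15).

The theorem also holds for compact nonconvex sets given by infinitely many $C^1$ constraints under the Mangasarian–Fromovitz condition. In the subanalytic case, finiteness of the active index sets is enough to reduce such a system globally to a finite $C^1$ one (Corollary 16). The classical reduction of semi-infinite programming [10] is local and requires nondegenerate lower level maximizers, though it gives smoother constraints.

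Theorem 18 shows that Lasserre's setting is strictly more general than that of convex differentiable constraints, and than the smooth case of [1], even if these may use additional variables.

For polynomial constraints, Bröcker and Scheiderer [6, 15] proved that $\binom{n+1}2$ inequalities always suffice and can be necessary. Averkov and Bröcker [4] proved that $n$ suffice for polyhedra. Theorem 20 gives the exact number for convex sets when $n\ge3$, namely $\binom n2+1$.

We know of no earlier intrinsic criterion for $\nu(S)<\infty$. The closest results are Spingarn's characterization of maxima of *compact* families of $C^1$ functions [16], and Averkov's reduction of a polynomial system to about as many inequalities as are simultaneously active [2], which does not preserve constraint qualifications. Our recursion for $\mu$ is in the spirit of Glaeser's refinements [9]. The main step is to encode the normals at a point as factors of a polynomial. This turns a nonconvex selection problem into an affine one, to which Michael's theorem applies.

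We write $\operatorname{int}$, $\operatorname{bd}$ and $\operatorname{cl}$ for interior, boundary and closure, $B(x,\epsilon)$ for the closed ball, $d_A$ for the distance to $A$, and $T(S,x)$ for the Bouligand tangent cone. A set is *solid* if it has nonempty interior. A *convex body* is a compact solid convex set.

## 2 Preliminaries

**Definition 1** *Let $\Theta$ be a compact metric space, and let $\varphi:\mathbb R^n\times\Theta\to\mathbb R$ be continuous together with its gradient $\nabla\varphi$ in the first variable. Assume that*
$$S=\{x:\varphi(x,\theta)\le0\ \text{ for all }\theta\in\Theta\}$$
*is nonempty and compact, and put $\Theta(x):=\{\theta:\varphi(x,\theta)=0\}$. We call $\varphi$ a qualified description of $S$ if, for every $x\in S$, there is $d\in\mathbb R^n$ with*
$$\langle\nabla\varphi(x,\theta),d\rangle<0\quad\text{for all }\theta\in\Theta(x).\tag{1}$$
*A set with a qualified description is called regular. We denote by $\nu(S)$ the least cardinality of $\Theta$ in a finite qualified description, with $\nu(S)=\infty$ if there is none.*

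Every convex body is regular. Indeed, if $0\in\operatorname{int}S$, take for $\Theta$ the polar of $S$ and $\varphi(x,\theta)=\langle x,\theta\rangle-1$.

For a convex body, a finite description is qualified exactly when it satisfies Lasserre's hypotheses. Condition (1) clearly implies them. Conversely, they make each active gradient a nonzero normal to $S$, so a direction from $x$ to an interior point satisfies (1).

We will use three standard consequences of (1), valid for $x\in S$.

* (a) $x\in\operatorname{bd}S$ if and only if $\Theta(x)\ne\emptyset$.
* (b) $T(S,x)=\{h:\langle\nabla\varphi(x,\theta),h\rangle\le0\text{ for all }\theta\in\Theta(x)\}$.
* (c) If $x\in\operatorname{bd}S$ and $d$ satisfies (1), then near $x$ the set $S$ is the epigraph of a Lipschitz function, with $d$ pointing upwards.

The *active set* $H_\varphi:=\{(x,\theta):x\in S,\ \theta\in\Theta(x)\}$ is compact, and $\nabla\varphi$ does not vanish on it. Hence
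$$\mathcal N_\varphi:=\big\{\big(x,\nabla\varphi(x,\theta)/\|\nabla\varphi(x,\theta)\|\big):(x,\theta)\in H_\varphi\big\}$$
is compact too. The next object does not depend on a description.

**Definition 2** *The set $E$ of limiting normals of a regular set $S$ is the closure of the set of pairs $(x,v)$ with $x\in\operatorname{bd}S$, $\|v\|=1$ and $T(S,x)=\{h:\langle v,h\rangle\le0\}$.*

**Lemma 3** *The set $E$ projects onto $\operatorname{bd}S$, and $E\subseteq\mathcal N_\varphi$ for every qualified description $\varphi$.*

**Proof.** By (c) and Rademacher's theorem, $T(S,x)$ is a half-space on a dense subset of $\operatorname{bd}S$. At such a point, (a) and (b) show that its outer unit normal is a normalized active gradient. Both claims follow by compactness. ∎

We will need the following classical results.

**Theorem 4**

*i) (Michael [14]) A lower semicontinuous map from a metric space to the nonempty closed convex subsets of a finite dimensional space has a continuous selection.*

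*ii) (Whitney; see [17, Chapter VI]) Let $A\subseteq\mathbb R^n$ be nonempty and compact, and let $v:A\to\mathbb R^n$ be continuous, with $\langle v(x),y-x\rangle=o(\|y-x\|)$ uniformly for $x,y\in A$. Then there is $h\in C^1(\mathbb R^n)$ with $h=0$ and $\nabla h=v$ on $A$. There is also a function $\delta$, smooth off $A$ and with bounded gradient there, such that $2d_A\le\delta\le Cd_A$ for a constant $C$.*

## 3 The multiplicity

Let $X$ be a compact metric space and $H\subseteq X\times\mathbb R^p$ a compact set, with fibers $H_x:=H\cap(\{x\}\times\mathbb R^p)$. For $u:H\to\{1,2,\dots,\infty\}$ and $K\subseteq H$, we write $u(K):=\sum_{e\in K}u(e)$ and define
$$\|u\|:=\sup_{x\in X}u(H_x),\qquad u^*(e):=\min_U\ \sup_{x\in X}u(U\cap H_x),$$
where $U$ runs through the open neighborhoods of $e$ in $H$. The operation $u\mapsto u^*$ is local and monotone, and $u^*\ge u$. We call $u$ a *weight* if $u^*=u$ and $\|u\|<\infty$. Thus, under a weight, the points of a nearby fiber that cluster around $e$ weigh together at most as much as $e$.

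**Definition 5** *Put $w_0:=1$ and $w_{j+1}:=w_j^*$. The multiplicity of $H$ is $\mu(H):=\sup_j\|w_j\|$. The multiplicity of a regular set $S$ is $\mu(S):=\mu(E)$, with $X=\operatorname{bd}S$.*

A bound on the multiplicity can be checked in finitely many steps.

**Proposition 6** *For an integer $k\ge1$, the following are equivalent:*

*i) $\mu(H)\le k$;*

*ii) $\|w_k\|\le k$;*

*iii) $H$ has a weight $u$ with $\|u\|\le k$.*

**Proof.** A weight dominates every $w_j$ by induction, so iii) implies i). Clearly i) implies ii).

Assume ii). We claim that, for $0\le j<k$,
$$w_{j+1}(e)>w_j(e)\ \Longrightarrow\ w_{j+1}(e)\ge j+2 .$$
This is clear for $j=0$. Let $j\ge1$, and take a neighborhood $U$ of $e$ that attains the minima defining both $w_j(e)$ and $w_{j+1}(e)$. Then $w_j\le w_j(e)$ on $U$. For some $x$, the set $K:=U\cap H_x$ satisfies
$$w_j(K)=w_{j+1}(e)>w_j(e)\ge w_{j-1}(K).$$
Hence $K$ has at least two points, and $w_j>w_{j-1}$ at one of them. By induction $w_j\ge j+1$ at that point, so $w_j(K)\ge j+2$. This proves the claim.

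Since $w_k\le k$, the case $j=k-1$ gives $w_k=w_{k-1}$. So $w_{k-1}$ is the required weight. ∎

**Lemma 7** *Let $S$ be regular. Assume that, near each boundary point, $S$ is given by finitely many $C^1$ inequalities satisfying (1), with at most $k$ of them active at any point of $S$. Then $\mu(S)\le k$.*

**Proof.** Fix such inequalities on an open set $W$. For $(x,v)\in E$ with $x\in W$, let $u(x,v)$ be the number of constraints that are active at $x$ with normalized gradient $v$. The proof of Lemma 3 is local, so $u\ge1$. A constraint active at a point close enough to $x$ is active at $x$, and has a nearby gradient. Hence $u^*=u$ over $W$. It follows that $w_j\le u$ over $W$ for all $j$. ∎

**Remark 8** *It is not enough to bound the cardinality of the fibers of $E$. For a planar convex body whose corners are dense in its boundary, each fiber has at most two points. But every nonempty open subset of $E$ contains a fiber with two points, so $w_j\ge2^j$ and $\mu(S)=\infty$.*

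## 4 From multiplicities to constraints

A *branch* of $H$ is a compact subset with at most one point in each fiber. Equivalently, it is the graph of a continuous function on a compact subset of $X$.

**Proposition 9** *If $H\subseteq X\times\mathbb R^p$ has a weight $u$ with $\|u\|\le k$, then $H$ is a union of $k\big(1+(p-1)\binom k2\big)$ branches. In particular, $k$ branches suffice when $p=1$.*

**Proof.** Identify $v\in\mathbb R^p$ with the polynomial $v(\tau):=\sum_{l=1}^pv_l\tau^{l-1}$. Let $\mathcal A_j$ be the finite dimensional affine space of real polynomials
$$z^j+\sum_{s=1}^jc_s(\tau)z^{j-s},\qquad\deg c_s\le s(p-1).$$
We have $\mathcal A_i\mathcal A_j\subseteq\mathcal A_{i+j}$, and the substitution $z\mapsto z+v(\tau)$ preserves $\mathcal A_j$. For $x\in X$, put
$$D_x:=\prod_{(x,v)\in H}(z-v(\tau))^{u(x,v)},\qquad\Phi(x):=D_x\,\mathcal A_{k-u(H_x)} .$$
Each $\Phi(x)$ is a nonempty affine subspace of $\mathcal A_k$.

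*The map $\Phi$ is lower semicontinuous.* Let $x_l\to x$, and let $D_xQ\in\Phi(x)$ with $Q\in\mathcal A_{k-u(H_x)}$. Since $H$ is compact and $u$ is a weight, for large $l$ the fiber $H_{x_l}$ splits into clusters, one for each $(x,v)\in H_x$. This cluster may be empty, its points tend to $(x,v)$, and it weighs at most $u(x,v)$. Multiply $D_{x_l}$ by the powers of the $z-v(\tau)$ that make up the missing weights. The resulting polynomials $D_l'$ tend to $D_x$, and $D_l'Q\in\Phi(x_l)$. This proves lower semicontinuity.

By Theorem 4 i), there is a continuous selection $P_x\in\Phi(x)$. For real $\tau$, let
$$a_1(x,\tau)\le\dots\le a_k(x,\tau)$$
be the real parts of the roots of $P_x(\tau,\cdot)$. These are continuous functions. Put $r:=(p-1)\binom k2$, fix disjoint nondegenerate compact intervals $I_0,\dots,I_r$, and define
$$H_{ij}:=\{(x,v)\in H:\ a_i(x,\tau)=v(\tau)\text{ for all }\tau\in I_j\}.$$
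Each $H_{ij}$ is compact. It is a branch, because a polynomial is determined by its values on an interval.

*These branches cover $H$.* Let $(x,v)\in H$. Then $P_x(\tau,z+v(\tau))=zQ(\tau,z)$ with $Q\in\mathcal A_{k-1}$. As $\tau$ is a single real parameter, the roots $b_1(\tau),\dots,b_{k-1}(\tau)$ of $Q(\tau,\cdot)$ can be labeled continuously. Consider
$$R(\tau,y):=\prod_{1\le l\le l'\le k-1}\big(y-b_l(\tau)-b_{l'}(\tau)\big).$$
Its coefficients are symmetric forms of degree at most $\binom k2$ in the $b_l$. They are therefore polynomials in $\tau$ of degree at most $r$. Among the coefficients that are not identically zero, take that of the lowest power of $y$. It has no zero in some $I_j$.

On $I_j$, the number of pairs $l\le l'$ with $b_l+b_{l'}=0$ is constant. A nonzero sum stays nonzero nearby, so the set of these pairs is constant on $I_j$ too.

Suppose that $\operatorname{Re}b_l(\tau_0)=0$ for some $\tau_0\in I_j$. For $\tau\in I_j$ near $\tau_0$, the conjugate of $b_l(\tau)$ is a root $b_{l'}(\tau)$ with
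$$b_{l'}(\tau_0)=\overline{b_l(\tau_0)}=-b_l(\tau_0).$$
Hence $b_l(\tau)+b_{l'}(\tau)=0$, that is, $\operatorname{Re}b_l(\tau)=0$. Thus each $\operatorname{Re}b_l$ is either identically zero or nowhere zero on $I_j$.

The number of roots with $\operatorname{Re}b_l<0$ is therefore a constant $i-1$ on $I_j$. Since $v(\tau)$ is itself a root of $P_x(\tau,\cdot)$, we obtain $(x,v)\in H_{ij}$. ∎

The next two results turn branches into constraints.

**Lemma 10** *Let $\varphi$ be a qualified description of $S$, and let $g_1,\dots,g_m$ be functions of class $C^r$, $1\le r\le\infty$, that are nonpositive on $S$. Assume that*

*i) at each point of $\operatorname{bd}S$ some $g_i$ vanishes;*

*ii) if $x\in S$ and $g_i(x)=0$, then $\nabla g_i(x)$ is a positive multiple of $\nabla\varphi(x,\theta)$ for some $\theta\in\Theta(x)$.*

*Then the $g_i$ can be modified outside a neighborhood of $S$ to give a qualified description of $S$ of class $C^r$.*

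**Proof.** By ii), the $g_i$ inherit condition (1).

Let $y_l\notin S$ tend to $x\in\operatorname{bd}S$, and take $d$ as in (1). By (c), for large $l$ there are $s_l>0$ with $s_l\to0$ and $x_l:=y_l+s_ld\in\operatorname{bd}S$. By i), after passing to a subsequence, $g_i(x_l)=0$ for a fixed $i$. Then $g_i(x)=0$, so $\langle\nabla g_i,d\rangle<0$ near $x$. Hence $g_i(y_l)>0$ for large $l$.

It follows that $\max_ig_i>0$ on $W\setminus S$ for some open set $W\supseteq S$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, supported in $W$ and equal to $1$ near $S$. The functions $\chi g_i+1-\chi$ describe $S$. ∎

**Proposition 11** *Let $\varphi$ be a qualified description of $S$. If the projections of $m$ branches of $\mathcal N_\varphi$ cover $\operatorname{bd}S$, then $\nu(S)\le m$.*

**Proof.** The gradient $\nabla\varphi$ is uniformly continuous on compact sets and bounded away from zero on $H_\varphi$. For $(x,\theta)\in H_\varphi$ and $y\in S$ we have $\varphi(y,\theta)\le0=\varphi(x,\theta)$. Therefore
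$$\langle v,y-x\rangle\le o(\|y-x\|)\quad\text{uniformly for }(x,v)\in\mathcal N_\varphi,\ y\in S.\tag{2}$$

Consider a nonempty branch, the graph of a continuous map $v$ on a compact set $A$. Applying (2) at both $x,y\in A$ and using the uniform continuity of $v$, we obtain the hypothesis of Theorem 4 ii). Let $h$ and $\delta$ be as in that theorem.

For $y\in S$, expand $h$ at a nearest point of $A$. By (2), we get $h(y)\le o(d_A(y))$. So there is a continuous increasing function $\omega$ with $\omega(0)=0$ and $h<d_A\,\omega(d_A)$ on $S\setminus A$. The function
$$\zeta(y):=\int_0^{\delta(y)}\omega(s)\,ds$$
is of class $C^1$, vanishes on $A$ together with its gradient, and satisfies $\zeta\ge d_A\,\omega(d_A)$. Thus $g:=h-\zeta$ is negative on $S\setminus A$, while $g=0$ and $\nabla g=v$ on $A$.

Do this for each nonempty branch, and apply Lemma 10. ∎

## 5 Local convexity

A closed set $D$ is *locally convex* at $u\in\operatorname{bd}D$ if $D\cap B(u,\epsilon)$ is convex for some $\epsilon>0$. Its *local normal cone* $N_D^l(u)$ [12] consists of the vectors $y$ such that $\langle y,\cdot\rangle$ has a local maximum over $D$ at $u$.

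Let $D_1,\dots,D_m\subseteq\mathbb R^N$ be closed sets whose intersection $Q$ is convex and solid. Assume that each $D_j$ is locally convex at every point of $Q\cap\operatorname{bd}D_j$. By [1, Corollary 25], the normal cone to $Q$ at a boundary point is
$$N_Q(u)=\sum_{j:\,u\in\operatorname{bd}D_j}N^l_{D_j}(u).\tag{3}$$
If, moreover, all the cones $N^l_{D_j}(u)$ occurring here are half-lines, and $S=\pi(Q)$ for an affine map $\pi$, we speak of a *smooth locally convex lift of $S$ of size $m$*. For instance, $m$ convex differentiable inequalities with a Slater point give such a lift of any affine image of their solution set.

The following obstruction is related to the neighborliness arguments used for conic lifts in [3].

**Proposition 12** *If $S$ has a smooth locally convex lift of size $m$, then any family of pairwise intersecting nonempty proper exposed faces of $S$ has fewer than $2^m$ members.*

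**Proof.** Let $F=\{x\in S:\ell(x)=0\}$ be such a face, with $\ell$ affine and nonnegative on $S$. Put $G:=Q\cap\pi^{-1}(F)$ and pick $u\in G$. By (3),
$$-\nabla(\ell\circ\pi)=\sum_{j\in J}y_j,\qquad0\ne y_j\in N^l_{D_j}(u),$$
for some nonempty $J\subseteq\{1,\dots,m\}$. Each $y_j$ is normal to $Q$ at $u$. Hence $G$ consists of the points $u'\in Q$ with $\langle y_j,u'-u\rangle=0$ for all $j\in J$.

We claim that $y_j\in N^l_{D_j}(u')$ for all $u'\in G$ and $j\in J$. Let $Z$ be the set of points of the segment $[u,u']$ at which $y_j$ is a local normal to $D_j$. If $z\in\operatorname{cl}Z$, then $z\in\operatorname{bd}D_j$, so some set $K:=D_j\cap B(z,\epsilon)$ is convex. At a point of $Z$ interior to this ball, $\langle y_j,\cdot\rangle$ has a local maximum over $K$, hence a global one. This function is constant on the segment, so $[u,u']\cap\operatorname{int}B(z,\epsilon)\subseteq Z$. Thus $Z$ is open and closed in the segment, which proves the claim.

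Since the local normal cones are half-lines, for *every* $u'\in G$ we have
$$G=\{u''\in Q:\ u''-u'\perp N^l_{D_j}(u')\text{ for all }j\in J\}.$$
So $G$ is determined by $J$ and any one of its points. Distinct faces that meet must therefore have different sets $J$. ∎

## 6 Main result

**Theorem 13** *Let $S\subseteq\mathbb R^n$ be a convex body or, more generally, a regular set. Then $S$ has a qualified description by finitely many $C^1$ constraints if and only if $\mu(S)<\infty$. In that case*
$$\mu(S)\le\nu(S)\le\mu(S)\Big(1+(n-1)\tbinom{\mu(S)}2\Big)\le n\,\mu(S)^3 .$$
*For convex bodies in the plane, $\nu(S)=\mu(S)$.*

**Proof.** Lemma 7 gives $\mu(S)\le\nu(S)$. Conversely, let $k:=\mu(S)<\infty$, and fix a qualified description $\varphi$. By Propositions 6 and 9, the set $E$ is a union of $k\big(1+(n-1)\binom k2\big)$ branches. By Lemma 3, these are branches of $\mathcal N_\varphi$ whose projections cover $\operatorname{bd}S$. Proposition 11 yields the upper bound.

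Now let $S$ be a planar convex body, with $0\in\operatorname{int}S$. Then $\langle x,v\rangle>0$ on $E$. Hence $(x,v)\mapsto(x,\det(x,v))$ is a fiber preserving homeomorphism from $E$ onto a subset of $\operatorname{bd}S\times\mathbb R$. It preserves weights and branches, so Proposition 9 applies with $p=1$. ∎

When a finite description is already given, nothing is lost, either in the count or in smoothness.

**Theorem 14** *Let $g_1,\dots,g_m$ be a qualified description of $S$ of class $C^r$, $1\le r\le\infty$, with at most $k$ constraints active at any point of $S$. Then $S$ has a qualified description by $k$ functions of class $C^r$, with the same set of active gradients at every point. In particular, if the active gradients are always linearly independent, $n$ constraints suffice.*

**Proof.** On $H:=\{(x,i):x\in S,\ g_i(x)=0\}\subseteq S\times\mathbb R$, the constant $1$ is a weight with $\|1\|\le k$. By Proposition 9, $H$ is a union of branches $H_1,\dots,H_k$. For fixed $j$, the compact sets $A_{ji}:=\{x:(x,i)\in H_j\}$ are pairwise disjoint.

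Choose smooth functions $\psi_{ji}\ge0$, equal to $1$ near $A_{ji}$, whose supports are disjoint for fixed $j$. Choose also a smooth function $\zeta_j\ge0$ with zero set $\bigcup_iA_{ji}$, and put
$$G_j:=\sum_i\psi_{ji}g_i-\zeta_j .$$
On $S$, the function $G_j$ is nonpositive and vanishes exactly on $\bigcup_iA_{ji}$. Moreover, $\nabla G_j=\nabla g_i$ on $A_{ji}$. Lemma 10 completes the proof. ∎

**Corollary 15** *For a solid polytope $S$, both $\nu(S)$ and $\mu(S)$ equal the largest number of facets through a vertex, and the constraints can be taken of class $C^\infty$. Thus $\nu(S)=n$ for every simple solid polytope in $\mathbb R^n$.*

**Proof.** The fiber $E_x$ consists of the normals of the facets through $x$, which bounds $\mu(S)$ from below. Apply Theorem 14 to the facet inequalities, and use $\mu(S)\le\nu(S)$. ∎

For tame sets, the phenomenon of Remark 8 cannot occur.

**Corollary 16** *A regular set $S$ that is semialgebraic, or more generally subanalytic, satisfies $\nu(S)<\infty$ if and only if every fiber of $E$ is finite. This is the case if it has a qualified description in which every $\Theta(x)$, $x\in S$, is finite.*

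**Proof.** Necessity follows from Theorem 13. For sufficiency, note that $E$ is compact and subanalytic. By the cell decomposition and triangulation theorems [7], $\operatorname{bd}S$ has a finite triangulation such that, over each open simplex $\sigma$, the set $E$ is a finite union of graphs of continuous maps.

The cluster set of such a map at $x\in\operatorname{cl}\sigma$ is a decreasing intersection of compact connected sets, so it is connected. It is also finite, as $E_x$ is finite, and so it is a single point. Hence the closure of each graph is a branch, and Proposition 11 applies. The last assertion follows from Lemma 3. ∎

The dependence on $n$ in Theorem 13 cannot be removed.

**Example 17** *For $n=2q+3$, $q\ge1$, there is a convex body in $\mathbb R^n$ with $\mu(S)=2$ and $\nu(S)\ge(n+1)/2$. The upper bound of Theorem 13 is $2n$ in this case.*

Use Whitney's embedding theorem to realize the projective space $M=\mathbb S^{q+1}/\pm$ as a submanifold of the unit sphere of $\mathbb R^n$. Let $\rho$ be the nearest point retraction of a thin tubular neighborhood onto $M$. Let $\chi$ be a smooth function supported in this neighborhood and equal to $1$ near $M$. Writing $\rho(x)=\pm(t_0,\dots,t_{q+1})$, we obtain a smooth function $s(x):=\chi(x)t_0$, defined locally up to sign and zero outside the neighborhood.

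For small $\epsilon>0$, both functions $\|x\|^2\pm\epsilon s(x)$ are locally convex. Hence
$$S:=\{x:\|x\|^2+\epsilon|s(x)|\le1\}$$
is a convex body. It is locally given by two constraints satisfying (1), so $\mu(S)\le2$ by Lemma 7.

At the points $x\in M$ with $t_0=0$, the vector $\nabla s$ is nonzero and orthogonal to $x$. The two gradients $2x\pm\epsilon\nabla s$ are then linearly independent, so both give limiting normals. This defines a continuous map $\mathbb S^q\to E$ that sends antipodal points to distinct points of one fiber.

By Lemma 3, a qualified description with $m$ constraints covers $E$ by $m$ branches. So $\mathbb S^q$ is covered by $m$ closed sets, none containing an antipodal pair. The Lusternik–Schnirelmann theorem gives $m\ge q+2$.

We can now compare Lasserre's setting with the locally convex one. For $x\in\mathbb R^4$, put
$$p_x(t):=t^4+x_4t^3+x_3t^2+x_2t+x_1,\qquad\beta(x):=\big(\max\{\|x\|^2-100,0\}\big)^2 .$$

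**Theorem 18** *The set*
$$S:=\{x\in\mathbb R^4:\ \beta(x)\le p_x(t)\text{ for all }t\in\mathbb R\}$$
*is a semialgebraic convex body with $\nu(S)=2$. It has no smooth locally convex lift, of any size or dimension. In particular, it is not an affine image of a set defined by finitely many convex differentiable inequalities with a Slater point.*

**Proof.** The set $S$ is closed, convex and semialgebraic, and $(1,0,0,0)$ is an interior point. Taking $t=0$ shows that $S$ lies in the compact set $K:=\{x:\beta(x)\le x_1\}$.

Choose $c>0$ such that $p_x(t)>\beta(x)$ for $x\in K$ and $|t|\ge c$. Then $\varphi(x,t):=\beta(x)-p_x(t)$, with $\Theta=[-c,c]$, describes $S$. This description is qualified, since $\varphi$ is convex in $x$ and has a Slater point.

For $(x,t)\in H_\varphi$, let $u(x,t)$ be half the multiplicity of $t$ as a root of the nonnegative quartic $p_x-\beta(x)$. By continuity of the roots, $u$ is a weight with $\|u\|\le2$. By Proposition 9, $H_\varphi$ is a union of two branches. Their images in $\mathcal N_\varphi$ are branches too, so $\nu(S)\le2$ by Proposition 11.

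For $t\in[0,1]$, the set $F_t:=\{x\in S:p_x(t)=0\}$ is a proper exposed face. For $s,t\in[0,1]$, define $x^{st}$ by $p_{x^{st}}(\tau)=(\tau-s)^2(\tau-t)^2$. We have $\|x^{st}\|^2\le69$, so $x^{st}\in F_s\cap F_t$. If $s\ne t$, then $x^{tt}\in F_t\setminus F_s$. These faces are thus distinct and pairwise intersecting, and Proposition 12 excludes any smooth locally convex lift.

Finally, $S$ has two distinct supporting hyperplanes at $x^{01}$. By (b), $\nu(S)\ge2$. ∎

A gap persists for $C^\infty$ constraints. The polar of a cyclic $4$-polytope with $r$ vertices is simple and has $r$ pairwise intersecting facets. It has a qualified description by four $C^\infty$ constraints, while every smooth locally convex lift has size greater than $\log_2r$.

## 7 Polynomial constraints

We now require the constraints to be polynomials and impose no constraint qualification. A set is *basic closed*, respectively *basic open*, if it is defined by finitely many nonstrict, respectively strict, polynomial inequalities.

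**Theorem 19 (Bröcker–Scheiderer)** *([6, 15]; see [5, Sections 6.5 and 10.4]). In a real algebraic set of dimension $d\ge1$, every basic open set is defined by $d$ strict inequalities, and every basic closed set by $\binom{d+1}2$ nonstrict ones.*

**Theorem 20** *Let $n\ge3$. Every basic closed set $S\subseteq\mathbb R^n$ that is convex, or is the closure of its interior, is defined by $\binom n2+1$ nonstrict polynomial inequalities. Some convex body defined by convex quadratic inequalities cannot be defined by fewer.*

**Proof.** We may assume $S\neq\emptyset$. If $S$ is convex and not solid, apply Theorem 19 in a hyperplane $A\supseteq S$ and add the inequality $-d_A^2\ge0$. So let $S=\operatorname{cl}\operatorname{int}S$.

Call a tuple $(p_1,\dots,p_n)$ of nonzero polynomials *good* if $S=\operatorname{cl}\{p_1>0,\dots,p_n>0\}$. Good tuples exist: make the nonzero inequalities defining $S$ strict and apply Theorem 19. Removing square factors preserves goodness, so we may take all the $p_i$ squarefree.

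We next make them pairwise coprime. Suppose that $p_i=ea$ and $p_j=eb$, with $e$ nonconstant and $a,b$ coprime. For $\lambda>0$, the pair $(p_i+\lambda p_j,\ p_ip_j)$ has the same positivity set as $(p_i,p_j)$. Choose $\lambda$ so that $a+\lambda b$ is nonzero and coprime to $p_1\cdots p_n$. This is possible because each irreducible factor excludes at most one value.

Let $c$ be obtained from $a+\lambda b$ by removing square factors. Replacing $(p_i,p_j)$ by $(ec,ab)$ gives a good squarefree tuple. It lowers the sum, over the irreducible factors of $p_1\cdots p_n$, of the number of entries they divide minus one. So the process ends with a pairwise coprime tuple.

Let $Y$ be the algebraic set of points at which two of the $p_i$ vanish, or one vanishes together with its gradient. Then $\dim Y\le n-2$. Off $Y$, each point of $\{p_1\ge0,\dots,p_n\ge0\}$ is a limit of points where all the $p_i$ are positive. These inequalities therefore hold on $S$ and define it outside $Y$.

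By Theorem 19, the set $S\cap Y$ is defined in $Y$ by $\binom{n-1}2$ inequalities $h_j\ge0$; if $Y$ is finite, one is enough. Let $y\ge0$ be a polynomial with zero set $Y$. On the closed set $S\cap\{h_j\le0\}$, the polynomial $h_j$ vanishes wherever $y$ does. By the Łojasiewicz inequality [5, Section 2.6], there are $C>0$ and integers $L,L'$, with $L$ odd, such that
$$\tilde h_j:=h_j^L+C(1+\|x\|^2)^{L'}y$$
is nonnegative on that set, and hence on $S$. On $Y$ it has the sign of $h_j$. So $S$ is defined by the $p_i$ and the $\tilde h_j$, which are $n+\binom{n-1}2=\binom n2+1$ polynomials.

For the lower bound, put $d:=n-1$. We use a variant of the construction in [15]:
$$B:=\{x\in[0,d]^d:\ x_k(x_j-k+j)\ge0\ \text{ for }1\le j<k\le d\}.$$
Let $V_k:=\mathbb R^k\times\{0\}$, and suppose that $B$ is defined by polynomial inequalities $f_i\ge0$. We claim that, for each $k=1,\dots,d$, at least $k$ of the $f_i$ vanish identically on $V_{k-1}$ but not on $V_k$.

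In $V_k$, use the coordinates $y_j:=x_j-(k-j)$. Near $y=0$, the set $B\cap V_k$ is the union of $V_{k-1}$ and the nonnegative orthant. For $\sigma\in\{\pm1\}^k$, consider the point $y_j=\sigma_j\epsilon^{L^j}$, where the integer $L$ exceeds all the degrees and $\epsilon>0$ is small. This point belongs to $B$ exactly when $\sigma=(1,\dots,1)$.

If $f_i$ is not identically zero on $V_k$, its sign at this point is that of a single monomial. The sign is positive for $\sigma=(1,\dots,1)$, so it is a character of the group $\{\pm1\}^k$. If $f_i$ is not identically zero on $V_{k-1}$, this monomial does not involve $y_k$. The character is then trivial, because $f_i\ge0$ near $y=0$ in $V_{k-1}$. The remaining characters have trivial common kernel, so there are at least $k$ of them. This proves the claim, and $B$ needs at least $1+\dots+d=\binom n2$ inequalities.

Let $q_l\ge0$ be the linear and quadratic inequalities in the definition of $B$, and put
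$$S:=\{(x,z)\in\mathbb R^d\times\mathbb R:\ \|x\|^2\le z\le d^3+1,\ \ \|x\|^2-q_l(x)\le z\text{ for all }l\}.$$
All these constraints are convex, and $S$ is a convex body. The paraboloid $\Pi:=\{z=\|x\|^2\}$ meets $S$ in the copy of $B$ lying on it. As $B$ is solid, an open piece of $\Pi$ lies in $\operatorname{bd}S$. Hence, in any polynomial description of $S$, some polynomial vanishes identically on $\Pi$. The others define $B$ in $\Pi\cong\mathbb R^d$, so there are at least $\binom n2+1$ in all. ∎
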